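# Optimal Generalization Error in the Deep Ritz Method for Residual Networks of Any Depth and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the statistical error of the Deep Ritz method for Poisson's equation in the unit ball of $\mathbb R^d$, uniformly over residual networks with a smooth activation and path norm at most $Q$. Siipola stated a bound $C/\sqrt n$ with an unspecified constant and a factor exponential in the depth. We identify the constant and remove all dependence on depth and width. If the pre-activations have path norm at most $\beta\sqrt d$, the Monte Carlo loss has error at most $Q^2\sqrt{\beta/n}$ for $n\ge\beta^3$. If the Dirichlet energy is instead sampled at $n^{3/2}$ nodes along $n$ billiard paths, the error is at most $Q^2/\sqrt n$ with no condition on the pre-activations. For smoothed ReLU activations in high dimension no rule does better: the optimal error with $N$ nodes is $Q^2\min\{\sqrt{\beta/N},N^{-1/3}\}$. These rates hold up to logarithmic factors.

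**AMS subject classifications:** 35A35, 65C05, 65D30, 68T07

**Key words:** Deep Ritz method, residual neural networks, path norm, generalization, optimal quadrature.

## 1 Introduction

The Deep Ritz method [2] minimizes a sampled energy over a set of neural networks. We ask how accurately the energy can be sampled when the networks have bounded path norm and arbitrary size. The equation, the domain and the networks are those of Siipola [1].

### 1.1 Deep Ritz method

Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$. For measurable $f$ with $|f|\le1$ and a penalty $\lambda>0$, the problem $-\Delta u=f$, $u|_{\partial\Omega}=0$, is replaced by the minimization of

$$\mathcal L(u)=\frac{|\Omega|}2\mathcal D(u)-\int_\Omega fu+\frac\lambda2\int_{\partial\Omega}u^2,\qquad \mathcal D(u)=\frac1{|\Omega|}\int_\Omega|\nabla u|^2 .$$

Draw independent uniform points $X_1,\dots,X_n\in\Omega$ and $Y_1,\dots,Y_m\in\partial\Omega$. An estimate $\widehat{\mathcal D}$ of $\mathcal D$ gives the computable loss

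$$\widehat{\mathcal L}(u)=\frac{|\Omega|}2\widehat{\mathcal D}(u)-\frac{|\Omega|}n\sum_{i=1}^nf(X_i)u(X_i)+\frac{\lambda|\partial\Omega|}{2m}\sum_{j=1}^mu(Y_j)^2. \tag{1.1}$$

The usual Monte Carlo loss $\widehat{\mathcal L}_{\rm MC}$ uses $\widehat{\mathcal D}_{\rm MC}(u)=\frac1n\sum_i|\nabla u(X_i)|^2$.

### 1.2 Error analysis

Let $u_\lambda$ minimize $\mathcal L$ over $H^1(\Omega)$, and let $\hat u$ minimize $\widehat{\mathcal L}$ over a class $\mathcal F$. Since $\mathcal L$ is quadratic,

$$\tfrac12\|\nabla(\hat u-u_\lambda)\|_{L^2(\Omega)}^2+\tfrac\lambda2\|\hat u-u_\lambda\|^2_{L^2(\partial\Omega)}\le\Big(\inf_{\mathcal F}\mathcal L-\mathcal L(u_\lambda)\Big)+2\sup_{\mathcal F}|\mathcal L-\widehat{\mathcal L}|.$$

The supremum is the statistical error. It has to be uniform because $\hat u$ depends on the sample.

Theorems 2.4 and 2.5 of [1] treat shallow and residual networks with path norm at most $Q$. For $L$ residual blocks the stated bound contains the term

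$$C\,|\Omega|\max(\|\sigma'\|_\infty,1)^{2L}Q^2\sqrt{\log(4/\delta)/n}, \tag{1.2}$$

where $C$ is an unspecified Lipschitz constant of the integrand. If the pre-activations have path norm at most $B=\beta\sqrt d$, this constant can be of order $B$ or larger. It is unbounded when only $Q$ is fixed.

We improve this in three ways.

1. For the same loss, the depth disappears and the constant is at most of order $\beta\sqrt{\log 2d}$. For $n\ge\beta^3$ it is of order $\sqrt\beta$, up to logarithms (Theorem 2.1).
2. Sampling along billiard paths removes $B$ altogether (Theorem 2.2).
3. For smoothed ReLU activations in high dimension, the better of these two rules is optimal up to logarithms among all rules with the same number of nodes (Theorem 2.3). For $d\ge6$, no rule with $N$ nodes has error $O(N^{-1/2})$ under a path norm bound alone.

Section 2 contains the statements and Section 3 compares them with earlier work. The proofs are in the appendices.

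## 2 Results

The gradient of a neuron $\sigma(z)$ is $\sigma'(z)\nabla z$. It is sensitive to changes in $z$ mainly where $z$ is near the bend of $\sigma$. An integration by parts shows, at every depth, that this region carries little Dirichlet energy, which gives the square root in Theorem 2.1. Along a curve, the same integration by parts makes the energy a Lipschitz function of the *values* of the network, which gives Theorem 2.2.

We write $|\cdot|$ for the Euclidean norm, except that for weights it denotes entrywise absolute values. Constants $C,C_0,C_1$ depend only on the activation function and on the number $c$ in the path norm, and $C$ may change from line to line. The restriction of a class $\mathcal G$ to points $x=(x_i)$ is $\mathcal G|_x=\{(h(x_i))_i:h\in\mathcal G\}$.

### 2.1 Activation functions

**Definition 2.1.** As in [1, 3], a continuous function $\sigma$ is *approachable* if it has a locally Riemann integrable weak second derivative and

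$$\gamma:=\int_{\mathbb R}|\sigma''(s)|(1+|s|)\,ds+\inf_s\big(|\sigma(s)|+(|s|+2)|\sigma'(s)|\big)<\infty .$$

An approachable $\sigma$ is *regular* if $|\sigma''(s)|\le K/(1+|s|)$ a.e. for some $K$. It is a *smoothed ReLU* if $\sigma(s)=\max(s,0)$ for $|s|\ge1$.

GELU, Swish, softplus, tanh and all smoothed ReLUs are regular. The piecewise polynomial activation of [1, Appendix B], with $\epsilon\le1$, is a smoothed ReLU.

Throughout, $\sigma$ is approachable, so $\sigma'$ is locally Lipschitz. Let $\alpha$ be the average of the two limits $\sigma'(\pm\infty)$. Then $\sigma'(s)=\alpha+\frac12\int\operatorname{sgn}(s-r)\sigma''(r)\,dr$. Since $\gamma\ge\int|\sigma''|+\inf|\sigma'|$, we get

$$\|\sigma'\|_\infty\le\gamma,\qquad\int|\sigma''|\le\gamma,\qquad|\alpha|+\tfrac12\int|\sigma''|\le\gamma. \tag{2.1}$$

### 2.2 Architectures and path norms

**Definition 2.2.** A residual network with $L$ blocks is given by

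$$h_0=V(x,1),\qquad h_l=h_{l-1}+U_l\,\sigma(W_lh_{l-1}),\qquad u=a^Th_L.$$

Fix $c>4\gamma+1$ and put

$$\nu_0=|V|\mathbf 1,\qquad\nu_l=\nu_{l-1}+|U_l|\big(c|W_l|\nu_{l-1}+\mathbf 1\big).$$

The *path norm* of the network is $|a|^T\nu_L$. Its *steepness* is the largest entry of the vectors $|W_l|\nu_{l-1}$, that is, the largest path norm of a pre-activation.

For $\sqrt d\le B\le\infty$, let $\mathcal F_{Q,B}$ be the set of networks of all depths and widths with path norm at most $Q$ and steepness at most $B$. We write $\beta=B/\sqrt d$ and $\mathcal F_Q=\mathcal F_{Q,\infty}$.

Unrolling the recursion gives the norm $\|\theta\|_{\tilde{\mathcal P}}$ of [3] and [1, Definition 2.7]. A shallow network with norm $Q$ in the sense of [1, Definition 2.4] is a network with one block and path norm at most $cQ$. Our upper bounds therefore cover both architectures of [1].

It is convenient to center the networks. Let $\mathcal K_0=\{x\mapsto\xi\cdot x:\|\xi\|_1\le1\}$ and $\kappa=\max(1,|\sigma(0)|)$. Let $\mathcal K$ be the smallest convex symmetric class that contains $\mathcal K_0$ and is closed under the maps

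$$S_{b,t}\zeta=\frac{\sigma(b+t\zeta)-\sigma(b)}{ct},\qquad b,t\in\mathbb R,\quad|b|\le\kappa B,\quad0<t\le B.$$

Thus $\mathcal K$ is the convex symmetric hull of $\mathcal K_0$ and $\mathcal A=\bigcup_{b,t}S_{b,t}\mathcal K$.

**Lemma 2.1.** *If $u\in\mathcal F_{Q,B}$, then $|u|\le\kappa Q$ on $\overline\Omega$ and $u-u(0)\in Q\mathcal K$. Every $\zeta\in\mathcal K$ satisfies $\|\nabla\zeta(x)\|_1\le1$ and $|\zeta(x)|\le\|x\|_\infty$.*

*Proof.* See Appendix A.1. □

### 2.3 Gaussian complexity

For a bounded subset $T$ of a Euclidean space, let $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. We use the following standard facts [6, 7].

**(G1)** (Sudakov–Fernique.) If one centered Gaussian process has smaller $L^2$ increments than another, its expected supremum is smaller. Hence $w(\Phi(T))\le\operatorname{Lip}(\Phi)w(T)$. Also, if $|F(\theta)-F(\theta')|\le|p(\theta)-p(\theta')|+|q(\theta)-q(\theta')|$ on a set $\Theta$, then $w(F(\Theta))\le\sqrt2\,\big(w(p(\Theta))+w(q(\Theta))\big)$.

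**(G2)** (Gaussian concentration.) If $|v|\le r$ on $T=T_1\cup\dots\cup T_q$, then $\sup_T\langle g,v\rangle$ has variance at most $r^2$, and $w(T)\le\max_jw(T_j)+r\sqrt{2\log q}$.

**(G3)** (Symmetrization and bounded differences.) Independent random signs $\varepsilon=(\varepsilon_i)$ satisfy $\mathbb E\Phi(\varepsilon)\le\mathbb E\Phi(\sqrt{\pi/2}\,g)$ for convex $\Phi$. If a class $\mathcal G\ni0$ is bounded by $M$ and $Z_1,\dots,Z_n$ are i.i.d., then with probability at least $1-\delta$,

$$\sup_{h\in\mathcal G}\Big|\frac1n\sum_ih(Z_i)-\mathbb Eh(Z_1)\Big|\le\frac6n\mathbb Ew(\mathcal G|_Z)+M\sqrt{\frac{2\log(1/\delta)}n}.$$

**(G4)** If $X$ is uniform on $\Omega$ or on $\partial\Omega$, then $\mathbb P(\|X\|_\infty>s)\le2de^{-ds^2/2}$.

Our classes are separable in $C^1(\overline\Omega)$, so the suprema below are measurable. We write $\mathcal N$ for covering numbers.

**Lemma 2.2 (Complexity of the values).**

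*(i) For $n$ independent uniform points of $\Omega$, or of $\partial\Omega$, we have $\mathbb Ew(\mathcal K|_X)\le C\sqrt{n\log(2d)/d}$.*

*(ii) If $\|x_i\|_\infty\le\rho$ for $i=1,\dots,S$, then for $0<\epsilon\le1$,*

$$\log\mathcal N(\mathcal K|_x,\ell_\infty,\epsilon\rho)\le\frac{C}{\epsilon^2}\log(2d)\log^2\frac{2S}\epsilon,$$

*and*

$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal K|_x,\ell_\infty,\eta)}\,d\eta\le C\rho\log^{5/2}(2Sd).$$

The constant $\sqrt2$ in the next lemma is small enough for the lemma to be applied in every layer without loss.

**Lemma 2.3.** *Let $D$ be a pseudometric on $\Theta$. Let $F,p$ be bounded maps into Euclidean spaces with $|F(\theta)-F(\theta')|\le|p(\theta)-p(\theta')|+D(\theta,\theta')$. Then*

$$w(F(\Theta))\le\sqrt2\,w(p(\Theta))+C\int_0^\infty\sqrt{\log\mathcal N(\Theta,D,\eta)}\,d\eta .$$

*Proof.* Both lemmas are proved in Appendix A.1. □

### 2.4 Bounds for the integrand

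A *billiard path* $\Gamma:[0,1]\to\overline\Omega$ moves along straight lines at unit speed and is reflected at $\partial\Omega$. It stays in a plane through the origin. We call it *$\rho$-good* if every unit vector $e$ of that plane has $\|e\|_\infty\le\rho$. At a reflection, derivatives are taken from the right.

**Lemma 2.4.** *Let $\zeta\in\mathcal K$, where $B=\infty$ is allowed.*

*(i) For $X$ uniform on $\Omega$, $s\in\mathbb R$ and $\eta>0$,*

$$\mathbb E\big[|\nabla\zeta(X)|^2\,1\{|\zeta(X)-s|\le\eta\}\big]\le2\sqrt d\,\eta.$$

*(ii) If $\Gamma$ is $\rho$-good and $v=(\zeta\circ\Gamma)'$, then $|v|\le\rho$, and*

$$\Big|\int_0^1v\varphi'\Big|\le5\rho\|\varphi\|_\infty\quad\text{for every Lipschitz }\varphi.$$

*In particular, the variation of $v$ on $[0,1)$ is at most $5\rho$.*

*Proof.* See Appendix A.1. □

### 2.5 Statistical errors

Let $0<\delta<1$. The source term and the boundary term contribute

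$$\mathcal E_{\rm low}=\Big(\frac{|\Omega|Q}{\sqrt n}+\frac{\lambda|\partial\Omega|Q^2}{\sqrt m}\Big)\sqrt{\log(2/\delta)}.$$

**Theorem 2.1 (Statistical error of the Monte Carlo loss).** *Let $\sigma$ be regular, $B<\infty$ and $\Lambda=\log(2nd)$. With probability at least $1-\delta$,*

$$\sup_{\mathcal F_{Q,B}}|\mathcal L-\widehat{\mathcal L}_{\rm MC}|\le C|\Omega|Q^2\left(\min\left\{\beta\sqrt{\frac{\log2d}n},\ \Lambda^3\sqrt{\frac\beta n}+\Lambda^6\frac{\beta^2}n\right\}+\sqrt{\frac{\log(2/\delta)}n}\right)+C\mathcal E_{\rm low}.$$

*Proof.* See Appendix A.2. □

For the second rule, start a billiard path $\Gamma_i$ from each $X_i$ in an independent uniform direction. Let $\widehat{\mathcal L}_{\rm bil}$ be the loss (1.1) with

$$\widehat{\mathcal D}_{\rm bil}(u)=\frac d{nk}\sum_{i=1}^n\sum_{j=0}^{k-1}\big(\Gamma_i'(j/k)\cdot\nabla u(\Gamma_i(j/k))\big)^2 .$$

This estimate is unbiased and uses one directional derivative at each of $nk$ nodes.

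**Theorem 2.2 (Statistical error of the billiard loss).** *Let $\sigma$ be approachable and $\Lambda=\log(2nkd/\delta)$. With probability at least $1-\delta$,*

$$\sup_{\mathcal F_Q}|\mathcal L-\widehat{\mathcal L}_{\rm bil}|\le C|\Omega|Q^2\Big(\frac{\Lambda^{7/2}}{\sqrt n}+\frac\Lambda k\Big)+C\mathcal E_{\rm low}.$$

*Proof.* See Appendix A.3. □

In both theorems the first term, divided by $|\Omega|$, is a bound for $\sup|\mathcal D-\widehat{\mathcal D}|$. To compare with all other rules, define

$$e_N(Q,B)=\inf_{x_1,\dots,x_N\in\overline\Omega}\ \inf_\Phi\ \sup_{u\in\mathcal F_{Q,B}}\Big|\mathcal D(u)-\Phi\big((u(x_i),\nabla u(x_i))_{i\le N}\big)\Big|,$$

where $\Phi$ is an arbitrary function. A lower bound for $e_N$ applies to every realization of a random rule.

**Theorem 2.3 (Lower bound for every rule).** *Let $\sigma$ be a smoothed ReLU. There is $C_0$ such that the following hold for $N\ge C_0$.*

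*(i) If $d\ge2+\log_2N$ and $C_0\log^2N\le\beta\le\infty$, then*

$$e_N(Q,B)\ge\frac{Q^2}{C_0\log^4N}\min\Big\{\sqrt{\beta/N},\,N^{-1/3}\Big\}.$$

*(ii) For every $d\ge2$ there is $c_d>0$, independent of $N$ and $Q$, such that*

$$e_N(Q,\infty)\ge c_d\,Q^2N^{-\frac{d+3}{3d+1}}.$$

*Networks with three blocks suffice. If $B=\infty$ and $\Phi$ is required to be continuous, both bounds hold for every approachable $\sigma$ with $\sigma'(-\infty)=0$ and $\sigma'(\infty)=1$, including GELU, Swish and softplus.*

*Proof.* See Appendix C. □

**Corollary 2.1 (Optimal error).** *Under the assumptions of Theorem 2.3(i),*

$$\frac1{C\log^4N}\le\frac{e_N(Q,B)}{Q^2\min\{\sqrt{\beta/N},\,N^{-1/3}\}}\le C\log^6(2Nd).$$

*Proof.* If $N\ge\beta^3$, then $\beta^2/N\le\sqrt{\beta/N}\le N^{-1/3}$, and we apply Theorem 2.1 with $n=N$. Otherwise we apply Theorem 2.2 with $n=\lfloor N^{2/3}\rfloor$ and $k=\lfloor N^{1/3}\rfloor$. In both cases take $\delta=1/2$. □

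**Corollary 2.2.** *Let $d\ge6$, $m=n$, $\sigma'(-\infty)=0$ and $\sigma'(\infty)=1$. Then $\sqrt n\sup_{\mathcal F_Q}|\mathcal L-\widehat{\mathcal L}_{\rm MC}|\to\infty$ in probability, even if only networks with three blocks are admitted.*

*Proof.* The exponent $(d+3)/(3d+1)$ is less than $1/2$. The source and boundary errors are $O(n^{-1/2})$ in probability by Lemma A.1. □

## 3 Literature and discussion

The closest work is [1], which builds on the complexity bounds for network values in [3, 4]. Its proof applies the contraction lemma to $\frac12|\nabla u|^2-u$. This expression is not a function of the value $u(x)$, and the Lipschitz property proved in [1, Appendix C] concerns the variable $x$. The argument therefore does not give a uniform bound, and we use none of its estimates.

Even taken as stated, the constant in (1.2) grows at least linearly in $B$, as the single neuron $Q\sigma(Bx_1)/(cB+1)$ shows. Theorem 2.1 reduces this to a square root and removes the depth. Corollary 2.2 shows that no constant depending only on $Q$, $L$, $d$, $\lambda$ and $\sigma$ can make the bound $C/\sqrt n$ uniform over residual networks.

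For deep networks, the estimates in [9, 10] and the pseudo-dimension bounds for derivatives in [11] depend on the size of the network. The bound in [12] allows a sum of arbitrarily many subnetworks, but it depends on the size and weights of each one. Shallow networks are treated in [14] and, recently, in [15]. See [13] for a survey. Localization gives faster rates for the excess energy of a minimizer under assumptions on the solution and the architecture [16, 17]. That is a different quantity from the uniform error studied here.

Several ingredients come from earlier work.

- The class $\mathcal K$ is a centered version of the deep variation classes of Nakhleh and Nowak [5]. Their depth saturation theorem shows that deep ReLU networks of bounded norm behave along a line like shallow ones. Lemma 2.4 is a relative of it for smooth activations, on the ball and along billiard paths.
- Writing $\sigma$ as a mixture of kinks follows [3].
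- Passing through fat-shattering to $\ell_\infty$ covers, so as to use Lipschitz constants that are small on average, follows [18]. Lemma A.2 uses offset symmetrization [19].
- The polynomial in Lemma B.2 is of the kind used in lower bounds for trigonometric quadrature [20, 21].
- Random directional derivatives are a form of Hutchinson's estimator [22], and billiards were used for sampling in [23].
- The exponent $1/3$ also appears in classification with Barron decision boundaries [24]. Our lower bound likewise moves an interface between the nodes.

We have not optimized the logarithms. The lower bounds use three blocks, so they do not show optimality for shallow networks. In fixed dimension a gap remains between the exponents $1/3$ and $(d+3)/(3d+1)$. Finally, the lower bounds concern one loss function that is accurate on the whole class. They do not cover nodes chosen separately for each network, or the error of a particular optimizer.

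## Appendices

## A Missing proofs

### A.1 The lemmas of Section 2

*Proof of Lemma 2.1.* We show by induction that $|h_{l,i}|\le\kappa\nu_{l,i}$ on $\overline\Omega$ and $h_{l,i}-h_{l,i}(0)\in\nu_{l,i}\mathcal K$. This is clear for $l=0$.

By the hypothesis and convexity, a pre-activation $z$ of block $l$ with path norm $t$ satisfies $|z|\le\kappa t$ and $z=b+t\zeta$, with $b=z(0)$ and $\zeta\in\mathcal K$. Hence $|\sigma(z)|\le\kappa(ct+1)$ and $\sigma(z)-\sigma(b)\in ct\mathcal K$. Taking linear combinations completes the induction and proves the claims on $u$.

The properties $\zeta(0)=0$ and $\|\nabla\zeta\|_1\le1$ hold on $\mathcal K_0$. They are preserved by convex symmetric combinations and, since $\gamma\le c$, by $S_{b,t}$. They imply $|\zeta(x)|\le\|x\|_\infty$. □

*Proof of Lemma 2.2.* Fix points $x_i$ and put

$$r_i=\|x_i\|_\infty,\qquad R=\int_0^\infty\sqrt{\#\{i:r_i>s\}}\,ds,\qquad W=w(\mathcal K|_x).$$

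Integrating the formula for $\sigma'$ gives

$$c\,S_{b,t}\zeta=\alpha\zeta+\frac12\int\sigma''(r)\big(|\zeta-\tau(r)|-|\tau(r)|\big)dr,\qquad\tau(r)=\frac{r-b}t.$$

The number $|\zeta(x_i)-\tau|-|\tau|$ is unchanged if $\tau$ is replaced by its projection onto $[-r_i,r_i]$, which is

$$\tau_i=\operatorname{sgn}(\tau)\int_0^{|\tau|}1\{r_i>s\}\,ds.$$

By this formula, each of the sets $\{(\tau_i)_i:\tau\in\mathbb R\}$ and $\{(|\tau_i|)_i:\tau\in\mathbb R\}$ has width at most $R$. By (G1), the vectors $(|\zeta(x_i)-\tau|-|\tau|)_i$ form a set of width at most $W+2R$. So (2.1) gives $w(\mathcal A|_x)\le\frac\gamma c(W+2R)$.

Both $\mathcal K_0$ and $\mathcal A$ contain $0$, so $W\le w(\mathcal K_0|_x)+2w(\mathcal A|_x)$. Since $\gamma/c<1/4$,

$$W\le2w(\mathcal K_0|_x)+2R. \tag{A.1}$$

(i) We have $w(\mathcal K_0|_X)=\mathbb E_g\|\sum_ig_iX_i\|_\infty$. The vector $\sum_ig_iX_i$ is rotation invariant with mean square length at most $n$. By (G4), $\mathbb Ew(\mathcal K_0|_X)\le C\sqrt{n\log(2d)/d}$. Jensen's inequality and (G4) give the same bound for $\mathbb ER$.

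(ii) On any $q$ of the points, (A.1) gives $W\le C\rho\sqrt{q\log2d}$. If these points are fat-shattered at scale $\epsilon\rho/8$, then $\mathbb E\sup_\zeta\sum_i\varepsilon_i\zeta(x_i)\ge q\epsilon\rho/8$. By (G3), $q\le C\epsilon^{-2}\log2d$.

A class of functions from $S$ points to $[-\rho,\rho]$, whose fat-shattering dimension at scale $\epsilon\rho/8$ is $q$, has an $\ell_\infty$ cover of radius $\epsilon\rho$ with log-cardinality at most $C(1+q)\log^2(2S/\epsilon)$ [8, Theorem 12.8]. This proves the first bound.

For the integral, use that bound when $1/S\le\epsilon\le1$, and the volume bound $S\log(3/\epsilon)$ when $\epsilon<1/S$. When $\epsilon>1$, the zero function is a cover. □

*Proof of Lemma 2.3.* We may assume that the integral is finite. Let $\eta_j=2^{-j}\operatorname{diam}\Theta$, and let $\pi_j$ send each point to a nearest point of a minimal $\eta_j$-net. With independent standard Gaussians, define

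$$Z_\theta=4\sum_{j\ge1}\eta_j\,g_{j,\pi_j(\theta)}.$$

If $D(\theta,\theta')>0$, choose $j$ with $2\eta_j<D(\theta,\theta')\le4\eta_j$. Then $\pi_j(\theta)\ne\pi_j(\theta')$, so $\mathbb E(Z_\theta-Z_{\theta'})^2\ge D(\theta,\theta')^2$. Moreover,

$$\mathbb E\sup Z\le4\sum_j\eta_j\sqrt{2\log\mathcal N(\Theta,D,\eta_j)},$$

which is at most a constant times the integral. Now compare $\langle g,F(\theta)\rangle$ with $\sqrt2(\langle g',p(\theta)\rangle+Z_\theta)$ by (G1), where $g'$ is independent of $Z$. □

*Proof of Lemma 2.4.* Let $O=\Omega$ and $y=\zeta$ in case (i). Let $O=(0,1)$ and $y=\zeta\circ\Gamma$ in case (ii). Write $\mathrm M$ for the mean over $O$, and consider the property

$$|\mathrm M(\nabla y\cdot\nabla\varphi)|\le A\|\varphi\|_\infty\quad\text{for all Lipschitz }\varphi. \tag{A.2}$$

Suppose that it holds, and let $\psi\ge0$ be Borel, locally bounded and integrable. Taking $\varphi=\int_{-\infty}^y\psi$ gives

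$$\mathrm M\big(\psi(y)|\nabla y|^2\big)\le A\int\psi. \tag{A.3}$$

For $z=b+ty$, the chain rule for Lipschitz functions gives, almost everywhere,

$$\sigma'(z)\nabla y\cdot\nabla\varphi=\nabla y\cdot\nabla(\sigma'(z)\varphi)-t\sigma''(z)|\nabla y|^2\varphi.$$

By (2.1), (A.2) and (A.3), the mean of each term on the right is at most $A\gamma\|\varphi\|_\infty$ in absolute value. Since $2\gamma\le c$, the maps $S_{b,t}$ preserve (A.2). So do convex symmetric combinations. It therefore suffices to check (A.2) for $\zeta=\xi\cdot x$ with $\|\xi\|_1\le1$.

(i) By the divergence theorem, with $Y$ uniform on $\partial\Omega$,

$$|\mathrm M(\xi\cdot\nabla\varphi)|\le d\,\mathbb E|\xi\cdot Y|\,\|\varphi\|_\infty\le\sqrt d\,|\xi|\,\|\varphi\|_\infty. \tag{A.4}$$

So $A=\sqrt d$. Apply (A.3) to the indicator of $[s-\eta,s+\eta]$.

(ii) All full chords of the path have the same length $\ell\le2$. At a reflection point $p$ the velocity jumps by $-\ell p$, and there are at most $1+1/\ell$ reflections. Thus $\xi\cdot\Gamma'$ is bounded by $\rho$ and has variation at most $3\rho$. Integration by parts gives (A.2) with $A=5\rho$. For general $\zeta$, the bound $|v|\le\rho$ follows from Lemma 2.1. □

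**Lemma A.1.** *With probability at least $1-\delta/2$, the sampling errors of the last two terms of (1.1) are at most $C\mathcal E_{\rm low}$ for all $u\in\mathcal F_Q$.*

*Proof.* Lemmas 2.1 and 2.2(i) give $\mathbb Ew(\mathcal F_Q|_X)\le CQ\sqrt n$ and $\mathbb Ew(\mathcal F_Q|_Y)\le CQ\sqrt m$. Multiplication by $f(X_i)$ is $1$-Lipschitz, and squaring is $2\kappa Q$-Lipschitz on the range of $u$. Apply (G1) and (G3). □

By Lemmas 2.1 and A.1, it remains in both upper bounds to estimate $\sup_{\mathcal K}|\mathcal D-\widehat{\mathcal D}|$ with failure probability $\delta/2$.

### A.2 Proof of Theorem 2.1

Let $G$ be the width of $\{(\nabla\zeta(X_i))_i:\zeta\in\mathcal K\}\subset\mathbb R^{nd}$. Lemma 2.1 gives $G\le n\sqrt{2\log2d}$. The map $p\mapsto|p|^2$ is $2$-Lipschitz on the unit ball. By (G1) and (G3), it suffices to prove

$$\mathbb EG\le C\min\big\{\beta\sqrt{n\log2d},\ \Lambda^3\sqrt{n\beta}+\Lambda^6\beta^2\big\}. \tag{A.5}$$

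Let $T$ be the set of vectors $F=(\sigma'(z_i)\nabla\zeta(X_i))_i$, where $z_i=b+t\zeta(X_i)$, $\zeta\in\mathcal K$, $|b|\le\kappa B$ and $0<t\le B$. They have length at most $\gamma\sqrt n$. The description of $\mathcal K$ as a hull gives $G\le\sqrt{2n\log2d}+\frac2cw(T)$. Since $2\sqrt2\gamma/c<1/\sqrt2$, for any $R\ge0$,

$$w(T)\le\sqrt2\gamma G+R\quad\Longrightarrow\quad G\le C\big(\sqrt{n\log2d}+R\big). \tag{A.6}$$

Any two elements of $T$ satisfy

$$|F-\tilde F|\le\gamma\Big(\sum_i|\nabla\zeta(X_i)-\nabla\tilde\zeta(X_i)|^2\Big)^{1/2}+\Big(\sum_i|\sigma'(z_i)-\sigma'(\tilde z_i)|^2|\nabla\zeta(X_i)|^2\Big)^{1/2}. \tag{A.7}$$

**The first bound.** The last term of (A.7) is at most $K|z-\tilde z|$. Split the range of $b$ into at most $CB$ intervals of length at most one. On each interval, the vectors $z$ form a set of width at most $\sqrt n+Bw(\mathcal K|_X)$. By (G1) and (G2), the hypothesis of (A.6) holds with

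$$R=C\sqrt{n\log2B}+CBw(\mathcal K|_X).$$

Lemma 2.2(i) now gives the first bound in (A.5).

**The second bound.** It is trivial if $\beta>\sqrt n$, so assume $\beta\le\sqrt n$. Put $\eta=1/B$ and $\rho=2\sqrt{\Lambda/d}$. By (G4), $2n$ uniform points all satisfy $\|x\|_\infty\le\rho$ except with probability at most $1/n$. Define

$$H=\sup_{\zeta\in\mathcal K,\,s\in\mathbb R}\ \sum_i|\nabla\zeta(X_i)|^2\,1\{|\zeta(X_i)-s|<\eta\}.$$

**Lemma A.2.** $\mathbb EH\le C(n/\beta+\mathbb EG+\beta^2\Lambda^4)$.

*Proof.* Let $X'$ be an independent copy of the sample. By Lemma 2.4(i) and Jensen's inequality, $\mathbb EH\le18n/\beta+\mathbb EH'$, where

$$H'=\sup_{\zeta,s}\sum_i\Big[|\nabla\zeta(X_i)|^21\{|\zeta(X_i)-s|<\eta\}-3|\nabla\zeta(X_i')|^21\{|\zeta(X'_i)-s|\le3\eta\}\Big].$$

We have $0\le H'\le n$, and only $|s|\le2$ matters. The event that one of the $2n$ points has $\|x\|_\infty>\rho$ contributes at most $1$ to $\mathbb EH'$. Fix points outside this event.

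Round $\zeta$ to a function $\tilde\zeta$ in an $\eta/2$-net on these points, and round $s$ to a point $\tilde s$ of a grid of mesh $\eta/2$. Among the $2n$ points, the set $I=\{|\tilde\zeta-\tilde s|\le2\eta\}$ contains $\{|\zeta-s|<\eta\}$ and is contained in $\{|\zeta-s|\le3\eta\}$. By Lemma 2.2(ii), the number $M$ of such sets satisfies $\log M\le C\beta^2\Lambda^4$.

Swap $X_i$ and $X_i'$ whenever an independent sign $\varepsilon_i$ equals $-1$. This preserves the law of the sample and the excluded event. After the swaps, $H'$ is at most

$$\sup_{I,\zeta}\sum_i\big[(2\varepsilon_i-1)a_i+(-2\varepsilon_i-1)a_i'\big],$$

where $a_i=1_I(X_i)|\nabla\zeta(X_i)|^2$ and $a_i'=1_I(X_i')|\nabla\zeta(X_i')|^2$. The two sums are bounded in the same way, so we treat the first.

The set $P$ of all vectors $a$ is star-shaped about $0$. It is a union of $M$ sets, each of width at most $2G$. Put

$$r^2=1+G+\log M,\qquad Z=\sup\{\langle g,a\rangle:a\in P,\ |a|\le r\}.$$

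By (G2), $\mathbb E_gZ\le Cr^2$ and $\mathbb E_gZ^2\le Cr^4$. Since $P$ is star-shaped, $\langle g,a\rangle\le\max(1,|a|/r)Z$ on $P$. Using $a_i\ge a_i^2$ and (G3), we obtain

$$\mathbb E_\varepsilon\sup_{a\in P}\sum_i(2\varepsilon_i-1)a_i\le\mathbb E_g\sup_{a\in P}\big(\sqrt{2\pi}\langle g,a\rangle-|a|^2\big)\le\mathbb E_g\Big(3Z+\frac{2Z^2}{r^2}\Big)\le Cr^2.$$

Averaging over the points proves the lemma. □

We use $H$ to bound the last term of (A.7). Fix $b$ and $t$, and let $\Delta=\max_i|z_i-\tilde z_i|$. For $j\in\mathbb Z$ put

$$K_j=\operatorname*{ess\,sup}_{[j,j+1]}|\sigma''|,\qquad\omega_j=\sup\{|\sigma'(s)-\sigma'(s')|:s\in[j,j+1],\ |s-s'|\le\Delta\}.$$

Regularity gives $\sum_jK_j^2<\infty$. Also

$$\omega_j\le\min(\Delta,1)\sum_{|i-j|\le\lceil\Delta\rceil}K_i,$$

so $\sum_j\omega_j^2\le C\Delta^2$ by the triangle inequality in $\ell_2$.

The condition $z_i\in[j,j+1]$ confines $\zeta(X_i)$ to an interval of length $1/t$. This interval is covered by at most $2B/t$ open intervals of length $2\eta$. Consequently

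$$\sum_i|\sigma'(z_i)-\sigma'(\tilde z_i)|^2|\nabla\zeta(X_i)|^2\le C\Delta^2\frac BtH\le CB^2H\max_i|\zeta(X_i)-\tilde\zeta(X_i)|^2.$$

Suppose that $\|X_i\|_\infty\le\rho$ for all $i$. By (A.7) and Lemmas 2.2(ii) and 2.3, the part of $T$ belonging to this pair $(b,t)$ has width at most

$$\sqrt2\gamma G+CB\sqrt H\,\rho\Lambda^{5/2}\le\sqrt2\gamma G+C\beta\Lambda^3\sqrt H.$$

Now restrict $(b,t)$ to a grid of mesh $1/n$, with at most $Cn^2B^2$ points. Rounding to the grid changes each $\sigma'(z_i)$ by at most $2K/n$. Since $\|\nabla\zeta\|_1\le1$, it changes the width by at most $C\sqrt{\log2d}$. By (G2), the union over the grid costs at most $C\sqrt{n\Lambda}$. Thus (A.6) gives

$$G\le C\sqrt{n\Lambda}+C\beta\Lambda^3\sqrt H.$$

The excluded event contributes at most $\sqrt{2\log2d}$ to $\mathbb EG$. By Lemma A.2,

$$\mathbb EG\le C\sqrt{n\Lambda}+C\beta\Lambda^3\big(n/\beta+\mathbb EG+\beta^2\Lambda^4\big)^{1/2}.$$

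Solving this inequality gives the second bound in (A.5). □

### A.3 Proof of Theorem 2.2

The billiard flow preserves the uniform measure on $\Omega\times S^{d-1}$ [25, Chapter 6]. For a random path $\Gamma$ and $v=(\zeta\circ\Gamma)'$, this gives

$$\mathcal D(\zeta)=d\,\mathbb E\int_0^1v^2 .$$

Put $\rho=4\sqrt{\Lambda/d}$. The plane of $\Gamma$ has an orthonormal basis $e,e'$ in which each vector is uniform on the sphere. Every unit vector of the plane has $\ell_\infty$ norm at most $\sqrt2\max(\|e\|_\infty,\|e'\|_\infty)$. By (G4), a path fails to be $\rho$-good with probability at most

$$4de^{-d\rho^2/4}\le\frac\delta{4nd}.$$

So all $n$ paths are good with probability at least $1-\delta/4$. Since always $|v|\le1$, the other paths contribute at most $1/n$ to $\mathcal D(\zeta)$.

Let $\Gamma$ be good. Let $\bar v_j$ be the mean of $v$ on $[j/k,(j+1)/k)$, and put $E_\zeta(\Gamma)=\frac1k\sum_j\bar v_j^2$. By Lemma 2.4(ii), the oscillations of $v$ on these intervals sum to at most $5\rho$. Hence

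$$\Big|E_\zeta(\Gamma)-\int_0^1v^2\Big|\le\frac{10\rho^2}k,\qquad\Big|E_\zeta(\Gamma)-\frac1k\sum_{j=0}^{k-1}v(j/k)^2\Big|\le\frac{10\rho^2}k. \tag{A.8}$$

For $\zeta,\tilde\zeta\in\mathcal K$, let $\varphi$ be the piecewise linear interpolant of $(\zeta-\tilde\zeta)\circ\Gamma$ at the times $j/k$, $0\le j\le k$. Lemma 2.4(ii) gives

$$|E_\zeta(\Gamma)-E_{\tilde\zeta}(\Gamma)|=\Big|\int_0^1(v+\tilde v)\varphi'\Big|\le10\rho\max_j|(\zeta-\tilde\zeta)(\Gamma(j/k))|. \tag{A.9}$$

Consider the class of functions $\Gamma\mapsto dE_\zeta(\Gamma)1\{\Gamma\text{ is good}\}$. It is bounded by $d\rho^2=16\Lambda$. The good paths in the sample carry at most $n(k+1)$ nodes, all with $\|x\|_\infty\le\rho$. By (A.9), Lemma 2.3 with $p=0$, and Lemma 2.2(ii), the width of this class on any $n$ paths is at most

$$Cd\rho\sqrt n\cdot\rho\Lambda^{5/2}\le C\sqrt n\,\Lambda^{7/2}.$$

By (G3), its uniform deviation is at most $C\Lambda^{7/2}/\sqrt n$ with probability at least $1-\delta/4$. The errors in (A.8), multiplied by $d$, add at most $C\Lambda/k$. □

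## B Networks with prescribed zeros

In this appendix $\sigma$ is a smoothed ReLU. We build networks from the inputs $x_j$ and $1$ by taking linear combinations and applying $\sigma$. An expression with $L$ nested applications of $\sigma$ becomes a residual network with $L$ blocks when each neuron is given its own coordinate of $h_l$. The path norms $\|\cdot\|$ then obey

$$\|x_j\|=\|1\|=1,\qquad\Big\|\sum_ia_iu_i\Big\|\le\sum_i|a_i|\|u_i\|,\qquad\|\sigma(z)\|=c\|z\|+1.$$

**Lemma B.1.** *Let $y$ be a network with $|y|\le Y$ and $\|y\|\le\Upsilon$, where $1\le Y\le\Upsilon$. For any $\phi\in\mathbb R$, the function $\cos(y+\phi)$ is a limit in $C^1$, on compact sets, of networks with one more block and path norm at most $CY\Upsilon$. Their new pre-activations have path norm at most $C\Upsilon$.*

*Proof.* We have $\int\sigma''=1\le\gamma$. Put $t=2\gamma$ and $\mu=\int\sigma''(s)e^{-is/t}ds$, so that $|\mu-1|\le1/2$. The function

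$$P(y)=\int_{-Y-1}^{Y+1}t^{-1}\sigma(t(y-s))e^{is}\,ds$$

satisfies $P''(y)=\mu e^{iy}$ on $[-Y,Y]$. On this interval,

$$e^{iy}=-P(y)/\mu+A_0+A_1y,\qquad|A_0|\le CY^2,\quad|A_1|\le CY.$$

Multiply by $e^{i\phi}$, take real parts, and replace the integral by Riemann sums. These converge in $C^1$ because $\sigma\in C^1$. □

Let $\Omega'$ be the unit ball of $\mathbb R^{d-1}$.

**Lemma B.2.** *Let $1\le r\le d-1$ and $J\ge2$ be integers, and let at most $J^r/8$ points of $\overline{\Omega'}$ be given. There is a network $\psi$ with two blocks such that:*

- *$\psi$ and $\nabla\psi$ vanish at the given points;*
- *$|\psi|\le2$ on $\overline{\Omega'}$, and the mean of $\psi$ over $\Omega'$ is at least $1/2$;*
- *$\|\psi\|\le CJ^{r/2+2}r^4\sqrt d$, and the steepness of $\psi$ is at most $CJr^2\sqrt d$.*

*Proof.* Put $\tau=3\sqrt r$, $\omega=16\pi\sqrt r$ and

$$\chi(s)=\sigma(s+\tau+1)-\sigma(s-\tau-1)-\tau-1.$$

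Then $|\chi|\le C\tau$, and $\chi(s)=s$ for $|s|\le\tau$. Define $\xi(x')=(\omega\chi(\sqrt d\,x'_j))_{j\le r}$.

For $y\in\mathbb R^r$, let $e(y)\in\mathbb C^{J^r}$ have entries $e^{ip\cdot y}$, $p\in\{0,\dots,J-1\}^r$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the vectors $e(\xi(x'))$, where $x'$ runs over the given points. Set

$$P(y)=J^{-r}|\Pi e(y)|^2,\qquad\psi_*=P\circ\xi.$$

Then $0\le P\le1$, and the mean of $P$ over a period is $J^{-r}\operatorname{tr}\Pi\ge7/8$. The function $\psi_*$ is nonnegative on $\mathbb R^{d-1}$ and vanishes at the given points. Its gradient therefore vanishes there too.

*The mean.* Let $\tilde P(x')=P(\omega\sqrt d\,(x'_1,\dots,x'_r))$. By the computation (A.4) in dimension $d-1$, translating $\tilde P$ by $v$ changes its mean over $\Omega'$ by at most $\sqrt d|v|$. This is at most $1/8$ when $v$ lies in the period cell $[0,2\pi/(\omega\sqrt d)]^r$. Averaging over this cell shows that $\tilde P$ has mean at least $3/4$ over $\Omega'$.

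By Chebyshev's inequality, $\psi_*=\tilde P$ outside a fraction $r/\tau^2=1/9$ of $\Omega'$. So the mean of $\psi_*$ exceeds $0.6$.

*The norm.* Expanding the square writes $P$ as a combination of functions $\cos((p'-p)\cdot y+\phi_{pp'})$. The sum of the absolute coefficients is

$$J^{-r}\sum_{p,p'}|\Pi_{pp'}|\le\|\Pi\|_{\rm HS}\le J^{r/2}.$$

Lemma B.1 applies to each $(p'-p)\cdot\xi$ with $Y=CJr^2$ and $\Upsilon=Y\sqrt d$. Thus $\psi_*$ is a $C^1(\overline{\Omega'})$ limit of networks $\psi_j$ that obey the required norm and steepness bounds.

*Exact zeros.* Let $\mathbf d_j$ be the vector of values and gradients of $\psi_j$ at the given points, so that $\mathbf d_j\to0$. Choose finitely many of these vectors that form a basis of their span. The coefficients of $\mathbf d_j$ in this basis tend to zero. Subtract from $\psi_j$ the same combination of the corresponding networks. The result has exactly zero data, and the correction tends to zero in $C^1$ and in path norm. Take $j$ large. □

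## C Proof of the lower bound

**Proposition C.1.** *Let $\sigma$ be a smoothed ReLU. There is $C_1$ with the following property. If the integers $1\le r\le d-1$, $J\ge2$ and $q\ge1$ satisfy $qJ^r\ge8N$ and $\beta\ge C_1(q+Jr^2)$, then*

$$e_N(Q,B)\ge\frac{Q^2}{C_1}\min\big\{q^{-1},\,J^{-r/2-2}r^{-4}\big\}.$$

*Proof.* Fix $N$ nodes and write $x=(x_1,x')$. We construct two networks with the same data and different energies.

Let $\epsilon_0\in(0,1)$ be a small constant depending only on $\sigma$, and put $t=7q\sqrt d/\epsilon_0$. Divide $\{|x_1|\le\epsilon_0/\sqrt d\}$ into $q$ slabs of width $14/t$. One of them, say $\{|x_1-x_0|<7/t\}$, contains at most $N/q\le J^r/8$ nodes. Apply Lemma B.2 to the projections $x'$ of these nodes. Put

$$\eta=\min\{1,qJ^{-r/2-2}r^{-4}\},\qquad\Psi(s,a)=\sigma(s+a)-2\sigma(s)+\sigma(s-a).$$

With $s=t(x_1-x_0)$, define

$$u_0=t^{-1}\Psi(s,4),\qquad u_1=t^{-1}\Psi(s,4+\eta\psi(x')).$$

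*Norms.* Since $\eta\|\psi\|\le Ct$, the outer pre-activations have path norm at most $Ct$. Both networks have at most three blocks, path norm at most $C$, and steepness at most $C\sqrt d(q+Jr^2)$.

*Data.* For $2\le a\le6$ and $|s|\ge7$, the function $\Psi$ and its first derivatives vanish. Hence both networks have zero value and gradient at the nodes outside the slab. At the nodes inside, their values and gradients agree because $\psi=0$ and $\nabla\psi=0$.

*Energies.* For $2\le a\le6$, the derivative $\partial_s\Psi$ equals $1$ on $[1-a,-1]$ and $-1$ on $[1,a-1]$. On the three remaining intervals of its support, its profile is independent of $a$ up to translation. Therefore

$$\int_{\mathbb R}(\partial_s\Psi(s,a))^2ds=2a+\text{const}.$$

Let $I(x')$ be the integral of $(\partial_1u_1)^2-(\partial_1u_0)^2$ over the chord of $\Omega$ above $x'$. If $|x'|^2\le1-\epsilon_0^2/d$, the chord crosses the whole slab, and $I(x')=2\eta\psi(x')/t$.

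The other points form a fraction at most $1-(1-\epsilon_0^2/d)^d\le\epsilon_0^2$ of $\Omega'$. There $|I|\le C\eta/t$ with $C$ independent of $\epsilon_0$, because $\sigma'$ is bounded and Lipschitz. For small $\epsilon_0$, the mean of $I$ over $\Omega'$ is thus at least $\eta/(2t)$.

The function $u_0$ depends only on $x_1$, and

$$\frac{|\Omega|}{|\Omega'|}=\int_{-1}^1(1-s^2)^{(d-1)/2}ds\le\frac4{\sqrt d}.$$

It follows that

$$\mathcal D(u_1)-\mathcal D(u_0)\ge\frac{\sqrt d\,\eta}{8t}=\frac{\epsilon_0\eta}{56q}.$$

Multiply both networks by $Q/C$, so that they lie in $\mathcal F_{Q,B}$. Every rule returns the same number for both. On one of them it errs by at least half of the difference of their energies. □

*Proof of Theorem 2.3.* (i) Take

$$J=2,\qquad q=\big\lfloor\min\{\beta/(2C_1),N^{1/3}\}\big\rfloor,\qquad r=\lceil\log_2(8N/q)\rceil.$$

If $C_0$ is large, then $q\ge8$, $r\le\lceil\log_2N\rceil\le d-1$ and $\beta\ge C_1(q+2r^2)$. Both $q^{-1}$ and $2^{-r/2-2}$ are at least $\sqrt{q/N}/16$. Proposition C.1 gives the claim.

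(ii) Take

$$r=d-1,\qquad J=\big\lceil(8N)^{2/(3r+4)}\big\rceil,\qquad q=\lceil J^{r/2+2}\rceil.$$

Then $qJ^r\ge8N$, and Proposition C.1 gives $c_dQ^2N^{-(r+4)/(3r+4)}$, as claimed.

Finally, let $\sigma$ be any approachable function with $\sigma'(-\infty)=0$ and $\sigma'(\infty)=1$. Choose a smooth even probability density $\varphi$ supported in $[-1,1]$. Then $\sigma_0=\max(\cdot,0)*\varphi$ is a smoothed ReLU. As $t\to\infty$, we have $t^{-1}\sigma(ts)\to\max(s,0)$ locally uniformly, so

$$\int t^{-1}\sigma(t(s-v))\varphi(v)\,dv\to\sigma_0(s)\quad\text{in }C^1_{\rm loc}.$$

Build $u_0,u_1$ with $\sigma_0$, and replace each neuron by a sufficiently fine Riemann sum for this integral. This multiplies path norms by at most a constant in each of the three blocks. After scaling by $Q/C$, both functions therefore lie in the $C^1(\overline\Omega)$ closure of the three-block networks in $\mathcal F_Q$. The error of a continuous rule is continuous on $C^1(\overline\Omega)$, so the lower bounds for $B=\infty$ carry over. □
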